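# Sharp Depth for Universal and Trap-Free Unitary Networks with Frozen Random Mixers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unitary and optical neural networks build an $N\times N$ weight matrix by alternating trainable phase masks with frozen mixing matrices. At least $N+1$ masks are needed to reach every unitary. Experiments suggest that random mixers come close to this count and are easy to train, although the exact count $N+1$ was recently refuted. We prove that both observations are asymptotically correct. With independent Haar mixers and $N+N^{1-c}$ masks, the map from phases to $\mathrm U(N)$ is open and onto with probability at least $1-e^{-cN}$, for an absolute constant $c>0$. A single random network therefore represents every unitary exactly, and its parameterization creates no spurious local minimum for any loss. Every target can be learned in polynomially many steps from any initialization. The number of trainable parameters is $(1+o(1))N^2$, which is optimal including the leading constant.

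## 1 Introduction

A layer can be made cheap to train, or to build, by freezing its dense matrices and adjusting only diagonal ones. For unitary layers, the adjustable entries are phases. This design is used in unitary recurrent networks [4] and in diffractive optical networks [13].

**Phase-Trained Layers.** Given frozen *mixers* $V_1,\dots,V_M\in\mathrm U(N)$, the layer computes
$$
F(\theta)=D(\theta_M)V_M\cdots D(\theta_1)V_1,\qquad D(\theta_l)=\operatorname{diag}(e^{i\theta_{l1}},\dots,e^{i\theta_{lN}}). \tag{1}
$$
The global phases of the masks are redundant, which leaves $M(N-1)+1$ effective parameters. Reaching all of $\mathrm U(N)$ thus requires $M\ge N+1$.

**Open Theoretical Questions.** Saygin et al. [20] found numerically that randomly drawn mixers fit sampled targets at this depth, and conjectured universality; see also [24]. Álvarez-Vizoso and Barral [2] showed that independent Haar mixers are almost surely *not* universal at $M=N+1$. They also stressed that fitting sampled targets does not establish that every target is reachable. To our knowledge, no upper bound of order $N$ has been published for random mixers.

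> **(Q1)** *How many masks does one random draw of the mixers need in order to represent every unitary?*

A representation is useful only if training can find it. In a related alternating model, Kiani, Lloyd and Maity [10] observed that gradient descent starts to succeed when the number of parameters reaches $N^2$.

> **(Q2)** *How much overparameterization removes all spurious local minima?*

**Contributions.** We answer both questions for (1), to leading order.

- For (Q1), $N+N^{1-c}$ masks give exact universality with high probability (Theorem 1). With $(1-\alpha)N$ masks, most targets cannot be approximated to accuracy $N^{-2/\alpha}$ (Theorem 2).
- For (Q2), the same number of masks makes $F$ an open map. Every local minimum in the phases is then a local minimum over the whole unitary group, for all losses simultaneously. A quantitative version gives a polynomial training guarantee (Corollary 1).

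**Technical Contributions.** We do not assume that the Jacobian of $F$ has full rank. We show instead that any direction it misses is available at second order. This must hold at all $\exp(O(N^2\log N))$ points of a net. For directions of large effective rank, two symmetries give the property with constant probability, and concentration amplifies this. For directions of small effective rank, that argument fails because the phases can steer a few vectors. There we condition on the trajectories of those vectors and construct the second-order directions explicitly.

## 2 Related Works

**Universal Factorizations.** Parameter counting for unitary recurrent networks appears in [22]. Group-generation results show that dense mixers reach every unitary at some finite depth [6]. Linear depth is known for designed mixers, such as meshes of two-mode couplers [7]. For Fourier mixers and even $N$, the bound of $6N+1$ masks [14] was improved to $2N+5$ [8]. These constructions rely on exact algebraic identities. The circulant–diagonal factorization of [9] uses diagonal entries of arbitrary modulus, which phase masks cannot supply.

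**Previous Landscape Results.** The argument that quantum control landscapes have no traps [19] relies on local surjectivity of the control map. Larocca et al. [12] study overparameterization through rank saturation, and Anschuetz and Kiani [3] exhibit traps in underparameterized models. You, Chakrabarti and Wu [23] prove convergence of variational eigensolvers from random initialization under polynomial overparameterization. Openness as a tool for transferring landscapes was developed by Nouiehed and Razaviyayn [17].

**Tools.** Lemma 1 is a version of the openness theorem of Agrachev and Sachkov [1, Theorem 20.3]. Oscillating variations, which we use in Lemma 4, are classical in control theory [1, Chapter 20]. Lemma 4 also uses Kashin representations derived from an uncertainty principle, as in [15]. Lemma 2 uses the leave-one-out resolvent method; see [5]. Covering a model through a Lipschitz parameterization is standard; see [18], and [11] for models with frozen random factors.

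## 3 Main Guarantees

**Preliminaries and Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Hermitian matrices form a real Euclidean space with $\langle X,Y\rangle=\operatorname{tr}XY$. The adjoint of a real-linear map $A$ is $A^\top$, and we identify quadratic forms with symmetric operators. The letters $c,C$ denote positive absolute constants.

| Symbol | Meaning |
|---|---|
| $\mathfrak h$, $n=N^2-1$ | traceless Hermitian matrices and their dimension |
| $\mathfrak t$, $r=N-1$ | traceless real diagonal matrices and their dimension |
| $\nu(A,t)$ | number of singular values of $A$ above $t$ |
| $\nu_-(A,t)$ | number of eigenvalues of a symmetric $A$ below $-t$ |
| $\operatorname{grad}\ell(U)$ | gradient of $X\mapsto\ell(Ue^{iX})$ at $X=0$ |

**Setting 1.** The mixers are independent and Haar distributed on $\mathrm U(N)$. The map $F:\mathbb R^{MN}\to\mathrm U(N)$ is given by (1).

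### 3.1 Main Upper Bound on the Depth

**Theorem 1 (Universality and Openness).** *There are absolute constants $c>0$ and $N_0$ with the following property. In Setting 1, let $N\ge N_0$ and $M\ge N+N^{1-c}$. With probability at least $1-e^{-cN}$:*

*(a) $F$ is an open map onto $\mathrm U(N)$.*

*(b) For every $C^2$ loss $\ell:\mathrm U(N)\to\mathbb R$ and every $\theta$, the function $\mathcal L=\ell\circ F$ satisfies*
$$
\|\operatorname{grad}\ell(F(\theta))\|_F\le\|\nabla\mathcal L(\theta)\|+N^4\max\{0,-\lambda_{\min}(\nabla^2\mathcal L(\theta))\}. \tag{2}
$$

**Remark 1 (One Draw Serves All Tasks).** The event depends only on the mixers. The target, the loss and the initialization may all be chosen after the mixers are seen. The first mixer only multiplies $F$ by a fixed unitary, so it can be omitted, as in [2].

### 3.2 Matching Lower Bound on the Depth

A standard count shows that the leading constant is optimal.

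**Theorem 2 (Optimality of the Depth).** *Let $N\ge2$ and let the mixers be arbitrary. If $M\le N$, the image of $F$ has Haar measure zero. If $M\le(1-\alpha)N$ with $\alpha\in(0,1)$, the unitaries within operator distance $N^{-2/\alpha}$ of the image have Haar measure at most $(C/N)^{N^2}$.*

### 3.3 Implications for Training

**Corollary 1 (No Traps).** *On the event of Theorem 1:*

*(a) For any loss $\ell$, a point $\theta$ is a local minimum of $\ell\circ F$ if and only if $F(\theta)$ is a local minimum of $\ell$. For each $W\in\mathrm U(N)$, every local minimum of $\|F(\theta)-W\|_F^2$ has value zero.*

*(b) For every $W\in \mathrm U(N)$, every $\delta\in(0,1)$ and every initialization, $\operatorname{poly}(M)/\delta$ gradient and negative-curvature steps reach $\|F(\theta)-W\|_F\le\delta$. The steps are taken on the squared distance to a sequence of $O(\sqrt N)$ targets ending at $W$.*

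A product of open surjections is an open surjection. Hence a nonlinear network with several such layers has the same function class, and corresponding local minima, as the network with freely trainable unitary weights.

## 4 Proof Strategy for the Upper Bound

Put
$$
\varepsilon=N^{-c_*},\qquad M_0=\lceil(1+\varepsilon)(N+1)\rceil,\qquad k=\lceil\varepsilon N\rceil,\qquad \sigma=\varepsilon/60,\qquad s=\lceil N^{15/8}\rceil .
$$
Write $x\prec y$ for $x\le C(\varepsilon^{-1}\log N)^Cy$. We choose the absolute constant $c_*>0$ so small that each of the finitely many such factors below is at most $N^{1/100}$ for large $N$. *Overwhelming probability* means probability at least $1-C\exp(-cN^2\log^2N)$.

It suffices to treat $M=M_0+2k\le N+N^{1-c_*/2}$, because any further masks can be held fixed in the local arguments below. We call the first $M_0$ layers the *body* $\mathsf B$ and the last $2k$ the *tail* $\mathsf T$.

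**Step 1 - Reduction to a Quadratic Form.** Let $P_1=V_1$ and $P_{l+1}=V_{l+1}D(\theta_l)P_l$. For fixed $\theta$, the $P_l$ are independent Haar matrices. With $X_l=P_l^*\operatorname{diag}(\xi_l)P_l$, we have $F(\theta+\xi)=F(\theta)e^{iX_M}\cdots e^{iX_1}$. Hence
$$
f(\xi):=\tfrac1i\log\big(F(\theta)^*F(\theta+\xi)\big)=\sum_lX_l+\frac i2\sum_{l>m}[X_l,X_m]+O(\|\xi\|^3). \tag{3}
$$
Define isometries $J_l:\mathfrak t\to\mathfrak h$ by $J_l\xi_l=P_l^*\xi_lP_l$. For $H\in\mathfrak h$, let $\Omega Y=i[Y,H]$. This operator is skew-symmetric, and $\langle H,i[X,Y]\rangle=\langle X,\Omega Y\rangle$. For a set $A$ of consecutive layers, put
$$
J_A\xi=\sum_{l\in A}J_l\xi_l,\qquad Q_A(\xi)=\sum_{l,m\in A,\ l>m}\langle J_l\xi_l,\Omega J_m\xi_m\rangle .
$$
Write $J$ and $Q$ when $A$ contains all layers. On $\mathfrak t^M$, these are $df(0)$ and $\langle H,d^2f(0)\rangle$.

**Lemma 1 (Second-Order Openness).** *Let $f$ be a $C^2$ map from a neighborhood of $0\in\mathbb R^p$ to $\mathbb R^m$, with $p\ge m$, and let $\kappa=m-\operatorname{rank}df(0)$. Suppose that for each nonzero $\lambda\perp\operatorname{im}df(0)$, the form $\langle\lambda,d^2f(0)\rangle$ is negative definite on a subspace of $\ker df(0)$ of dimension greater than $\kappa$. Then $f$ maps every neighborhood of $0$ onto a neighborhood of $f(0)$.*

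**Step 2 - The Body Controls Almost All Directions.**

**Lemma 2 (Few Small Singular Values).** *For fixed $\theta$, with overwhelming probability $\nu(J_{\mathsf B},2\sigma)\ge n-s$.*

The body can therefore cancel the first-order effect of most variations of the tail. To record the second-order effect that remains, define
$$
L=J_{\mathsf B}^\top\psi(J_{\mathsf B}J_{\mathsf B}^\top),\qquad q=L^\top Q_{\mathsf B}L,\qquad \mathcal R=Q_{\mathsf T}+J_{\mathsf T}^\top qJ_{\mathsf T},
$$
where $\psi(t)=1/\max\{t,\sigma^2\}$. The *reduced form* $\mathcal R$ acts on $\mathfrak t^{2k}$.

**Step 3 - Directions of Large Effective Rank.**

**Lemma 3 (Flat Directions).** *Fix $\theta$ and $H\in\mathfrak h$ with $\|H\|_1=N$ and $\|H\|\le N^{9/10}$. With overwhelming probability, $\nu_-(\mathcal R,1/N)\ge3s$.*

Exchanging groups of layers shows that $\mathcal R$ has many large eigenvalues on average. Complex conjugation shows that half of them are negative on average. For flat $H$, this count is stable enough for concentration to apply.

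**Step 4 - Directions of Small Effective Rank.** Let $b=\lfloor c_0N\rfloor$ for a small absolute constant $c_0$. Let $\mathcal S$ be the event that every $2b\times2b$ submatrix of every $P_{l+1}P_l^*=V_{l+1}D(\theta_l)$ has norm at most $1/2$. This event does not depend on $\theta$.

**Lemma 4 (Spiked Directions).** *We have $\mathbb P(\mathcal S)\ge1-e^{-cN}$. Fix $\theta$ and $H\in\mathfrak h$ with $\|H\|_1=N$ and $\|H\|>N^{9/10}$. With overwhelming probability, either $\mathcal S$ fails or $\nu_-(\mathcal R,1/N)\ge3s$.*

**Step 5 - Uniformity over Phases and Directions.** A net argument combines these estimates.

**Lemma 5 (Uniform Index Bound).** *With probability at least $1-e^{-cN}$, the following holds for all $\theta$ and all $H\in\mathfrak h$. The rank of $J$ is at least $n-s$, and $Q(\xi)\le-N^{-4}\|H\|_F\|\xi\|^2$ on a subspace of $\ker J$ of dimension $2s$.*

Theorem 1 follows from Lemmas 1 and 5. Appendix A gives the proofs.

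## 5 Conclusion

Random mixers give exact universality and a trap-free parameterization at depth $(1+o(1))N$, and no choice of mixers improves the leading constant. We have not determined the lower-order term: the depth needed for universality lies between $N+2$, by [2], and $N+N^{1-c}$. The constants $c$ and $N_0$ are not optimized. The proof uses independence of the mixers, so it does not cover one mixer repeated in every layer.

## A Proof of Theorem 1

### A.1 Auxiliary Definitions and Estimates

Throughout, $N$ is large and $\|H\|_1=N$. We use the standard inequalities
$$
\nu(A+B,t+t')\le\nu(A,t)+\nu(B,t'),\qquad \nu(A,t)\le\min\{\|A\|_1/t,\ \|A\|_F^2/t^2\}. \tag{4}
$$

**Concentration.** Give $\mathrm U(N)^m$ the distance $(\sum_l\|P_l-P_l'\|_F^2)^{1/2}$. Haar measure on this product satisfies a logarithmic Sobolev inequality with constant $C/N$, independently of $m$ [16]. Thus $\operatorname{Var}g\le(C/N)\mathbb E\|\nabla g\|^2$ for smooth $g$. For $1$-Lipschitz $g$,
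$$
\mathbb P(|g-\mathbb Eg|\ge t)\le2e^{-cNt^2}. \tag{5}
$$
Applying (5) to the distance from a set gives:

> **(C)** If a set $\mathcal G$ has probability at least an absolute constant, then with overwhelming probability $(P_l)$ is within distance $\sqrt N\log N$ of a point of $\mathcal G$.

**The Operator $\Omega$.** Work in an eigenbasis of $H$, with eigenvalues $h_a$. Then $\Omega$ multiplies entry $(a,a')$ by $i(h_{a'}-h_a)$, and $|\Omega|=(\Omega^\top\Omega)^{1/2}$ multiplies it by $|h_a-h_{a'}|$. Hence $\|\Omega\|\le2\|H\|$. For every Hermitian $Y$ and every orthonormal basis $(v_i)$,
$$
\langle Y,|\Omega|Y\rangle\le2\operatorname{tr}(|H|Y^2),\qquad \sum_i\langle v_iv_i^*,|\Omega|v_iv_i^*\rangle\le2N. \tag{6}
$$
Since $H$ is traceless, we also have $\|\Omega\|_1=\sum_{a,a'}|h_a-h_{a'}|\ge N\sum_a|h_a|=N^2$.

**The Sign Matrix.** Let $\mathsf S_m$ be the $m\times m$ matrix with entries $\operatorname{sgn}(l-l')$. The vectors $\phi_f(l)=m^{-1/2}e^{i\pi(2f-1)l/m}$, for $1\le f\le m$, are orthonormal. Summing a geometric series gives
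$$
i\mathsf S_m\phi_f=\cot\Big(\frac{\pi(2f-1)}{2m}\Big)\phi_f,\qquad\text{and so}\qquad |\mathsf S_m|_{ll}\le C\log(2m). \tag{7}
$$

**Lemma 6 (One Random Layer).** *We have $\mathbb EJ_lJ_l^\top=(r/n)I$. For every fixed operator $B$ on $\mathfrak h$ or its complexification,*
$$
\mathbb E\big\|J_l^\top BJ_l-\tfrac{\operatorname{tr}B}nI\big\|_F^2\le C\|B\|_F^2/N^2 .
$$

*Proof.* We may assume that $B$ is real. Conjugation acts absolutely irreducibly on $\mathfrak h$. Schur's lemma gives the first claim, and also $\mathbb EJ_l^\top BJ_l=(\operatorname{tr}B/n)I$.

Write $a_YX=i[X,Y]$. The derivative of $J_l$ along $P_le^{itY}$ is $a_YJ_l$. Let $Y$ range over an orthonormal basis of the Hermitian matrices, and $X$ over one of $\operatorname{im}J_l$. In the common eigenbasis of these $X$, the operator $\sum_Xa_Xa_X^\top$ multiplies entry $(a,a')$ by $\sum_X(X_{aa}-X_{a'a'})^2\le2$. Therefore, for any linear map $B'$ defined on $\mathfrak h$,
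$$
\sum_Y\|B'a_YJ_l\|_F^2=\sum_X\|B'a_X\|_F^2\le2\|B'\|_F^2 .
$$
Take $B'=J_l^\top B$ and $B'=J_l^\top B^\top$. The squared gradients of the entries of $J_l^\top BJ_l$ then have total expectation at most $8(r/n)\|B\|_F^2$. The Poincaré inequality finishes the proof. ∎

**Lemma 7 (Deterministic Bounds).** *Let $A\in\{\mathsf B,\mathsf T\}$, and let primes refer to a second configuration $(P_l')$ at distance $\Delta$ from $(P_l)$. Then*
$$
\|J_A\|_F\le CN,\qquad \|L\|\le\sigma^{-1},\qquad \|Q_A\|_1\prec N^2,\qquad \|q\|_1\prec N^2,
$$
$$
\|J_A-J_A'\|_F\le2\Delta,\qquad \|L-L'\|_F\le2\sigma^{-2}\Delta,\qquad \|Q_A-Q_A'\|_1\prec N\|H\|^{1/2}\Delta .
$$

*Proof.* With $v_{li}=P_l^*e_i$, the map $J_l$ is a restriction of the isometry $e_i\mapsto v_{li}v_{li}^*$. This gives both bounds on $J_A$.

Let $g(t)=t\psi(t^2)$. The symmetric dilation of $L^\top$ is $g$ applied to the symmetric dilation of $J_{\mathsf B}$. The function $g$ is bounded by $\sigma^{-1}$ and is $\sigma^{-2}$-Lipschitz. A Lipschitz function of symmetric matrices keeps its Lipschitz constant in Frobenius norm. This gives both bounds on $L$.

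Put $\mathcal A=\mathsf S_{|A|}\otimes\Omega$ and $\tilde J=\bigoplus_{l\in A}J_l$. Then
$$
Q_A=\tfrac12\tilde J^\top\mathcal A\tilde J=\tfrac12B^\top\operatorname{sgn}(\mathcal A)B,\qquad B=(|\mathsf S_{|A|}|\otimes|\Omega|)^{1/2}\tilde J .
$$
Because $\tilde J$ is block diagonal, only the diagonal of $|\mathsf S_{|A|}|$ enters $\|B\|_F^2$ and $\|B-B'\|_F^2$. By (6) and (7), $\|B\|_F^2\prec N^2$ and $\|B-B'\|_F^2\prec\|H\|\Delta^2$. Hölder's inequality gives the remaining claims. ∎

### A.2 The Proof

#### Step 1 - Proof of Lemma 1

Suppose that $y_j\to f(0)$, while no $y_j$ lies in the image of a fixed small closed ball around $0$. Put $\mu_j=\|f(0)-y_j\|^{1/2}$. Let $x_j$ minimize $\|f(x)-y_j\|+\mu_j\|x\|^2$ over that ball. Comparison with $x=0$ gives $\|x_j\|^2\le\mu_j\to0$. So for large $j$, the point $x_j$ is an interior minimum near which the objective is $C^2$.

Let $\lambda_j$ be the unit vector along $f(x_j)-y_j$. The optimality conditions give
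$$
df(x_j)^\top\lambda_j=-2\mu_jx_j,\qquad \langle\lambda_j,d^2f(x_j)(\xi,\xi)\rangle\ge-2\mu_j\|\xi\|^2\quad\text{for }\xi\in\ker df(x_j).
$$
Choose a $(p-m)$-dimensional subspace of each kernel. Pass to a subsequence along which these subspaces and the $\lambda_j$ converge. The limit $\lambda$ is a unit vector orthogonal to $\operatorname{im}df(0)$. The form $\langle\lambda,d^2f(0)\rangle$ is nonnegative on a subspace of codimension $\kappa$ in $\ker df(0)$. This contradicts the hypothesis. ∎

#### Step 2 - Proof of Lemma 2

**A self-consistent equation.** Let $T=J_{\mathsf B}J_{\mathsf B}^\top=\sum_{l\le M_0}J_lJ_l^\top$. Take $\zeta=x+i\eta$ in the convex set
$$
\mathcal D=\{\zeta:\ |\zeta|\le\varepsilon^2/100,\ \eta\ge N^{-1/6}\}.
$$
Put $G=(T-\zeta)^{-1}$, $G_l=(T-J_lJ_l^\top-\zeta)^{-1}$ and $m=\mathbb E\operatorname{tr}G/n$. Also put $A_l=J_l^\top G_lJ_l$ and $K_l=I-J_l^\top GJ_l$. The resolvent identity gives $K_l(I+A_l)=I$, and $\|K_l\|\le2/\eta$.

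Removing or resampling one layer changes $\operatorname{tr}G$ by at most $4r/\eta$. The Efron–Stein inequality therefore gives $\mathbb E|\operatorname{tr}G_l/n-m|^2\le C/(N\eta^2)$. Combining this with Lemma 6, applied conditionally on $G_l$, gives
$$
r^{-1}\mathbb E\|A_l-mI\|_F^2\le C/(N\eta^2).
$$
Thus $g=\mathbb E\operatorname{tr}K_l/r$ satisfies $(1+m)g=1+O(\eta^{-2}N^{-1/2})$.

Let $a=M_0r/n-1$, so that $\varepsilon\le a\le2\varepsilon$. Taking the trace of $TG=I+\zeta G$ gives $1+\zeta m=(1+a)(1-g)$. Eliminating $g$, we obtain
$$
m(a-\zeta-\zeta m)=1+O(N^{-1/6})\qquad\text{on }\mathcal D. \tag{8}
$$

**Solving it near zero.** At $\zeta=i\varepsilon^2/100$ we have $\operatorname{Re}(a-\zeta-\zeta m)\ge a$, because $\operatorname{Im}m\ge0$. So $|m|\le2/\varepsilon$ there. If $|m|=4/\varepsilon$ at some point of $\mathcal D$, the left side of (8) would have modulus at least $3$. By continuity, $|m|<4/\varepsilon$ throughout $\mathcal D$.

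Imaginary parts in (8) now give
$$
a\operatorname{Im}m\le|x|(1+8/\varepsilon)\operatorname{Im}m+C\eta\varepsilon^{-2}+CN^{-1/6}.
$$
Here $|x|(1+8/\varepsilon)\le\varepsilon/2$. Hence $\operatorname{Im}m\prec N^{-1/6}$ when $\eta=N^{-1/6}$.

Each eigenvalue of $T$ in $[0,\varepsilon^2/200]$ contributes at least $\pi/4$ to $\int_0^{\varepsilon^2/200}\operatorname{Im}\operatorname{tr}G\,dx$. The expected number of these eigenvalues is therefore $\prec N^{11/6}$. Since $(4\sigma)^2\le\varepsilon^2/200$, Markov's inequality gives $\nu(J_{\mathsf B},4\sigma)\ge n-s/2$ with probability at least $1/2$.

**Amplification.** By (C), with overwhelming probability our configuration is within $\sqrt N\log N$ of one with this property. Lemma 7 and (4) give $\nu(J_{\mathsf B}-J_{\mathsf B}',2\sigma)\prec N$, which is below $s/2$. Apply (4) once more. ∎

#### Step 3 - Proof of Lemma 3

Multiplying all $P_l$ on the right by one fixed unitary preserves their law. We may therefore assume that $H$ is real and diagonal.

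**Restriction to a group of layers.** There is an absolute $c_1\in(0,1)$ with the following property. Let $G$ be a fixed linear map defined on $\mathfrak h$ with $\nu(G,t)\ge p$, and let $A$ consist of $w\le c_1p/N$ layers. Then with probability at least $3/4$,
$$
\nu\big(GJ_A,\tfrac t2\sqrt{p/n}\big)\ge wr/2. \tag{9}
$$
To prove this, choose a rank-$p$ projection $\Pi$ with $G^\top G\succeq t^2\Pi$, and put $Z=J_A^\top\Pi J_A$. Each off-diagonal block of $Z$ has expected squared Frobenius norm $p(r/n)^2$. Lemma 6 controls the diagonal blocks. So $\mathbb E\|Z-(p/n)I\|_F^2\le Cw^2p/N^2$. The expected number of eigenvalues of $Z$ that are at most $p/(4n)$ is then at most $Cw^2N^2/p$. This is below $wr/8$ for small $c_1$, and Markov's inequality proves (9).

**Two adjacent groups.** Since $\|\Omega\|_1\ge N^2$ and $\sum_{p\le n}1/p<3\log N$, some $p\le n$ satisfies
$$
\nu(\Omega,t)\ge p\qquad\text{with}\qquad t=N^2/(3p\log N).
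$$
The bound $\|\Omega\|\le2N^{9/10}$ forces $p\ge N^{11/10}/(6\log N)$. Put $w=\min\{k,\lfloor c_1p/N\rfloor\}$ and $w'=\lfloor c_1w/4\rfloor$. Both tend to infinity, and $wN/p\ge c\varepsilon$.

Let $A$ be a group of $w$ consecutive tail layers, and let $A'$ be the next $w'$ layers. Apply (9) to $\Omega$ and $A$. Then apply it conditionally to $(\Omega J_A)^\top$ and $A'$. With probability at least $1/2$,
$$
\nu(J_{A'}^\top\Omega J_A,4\tau)\ge w'r/2,\qquad \tau=c\sqrt\varepsilon/\log N. \tag{10}
$$

**Two symmetries.** Place $\lfloor k/w\rfloor$ disjoint pairs $(A,A')$ in the tail. Exchange the order of $A$ and $A'$ in each pair, and let $\mathcal R^\pi$ be the resulting reduced form, written in the original coordinates. The $P_l$ are exchangeable, so the spectra of $\mathcal R^\pi$ and $\mathcal R$ have the same law.

The exchange reverses only the signs of the interactions between $A$ and $A'$ within a pair. Thus $\mathcal R-\mathcal R^\pi$ is the direct sum, over the pairs, of the forms $2\langle J_{A'}\xi_{A'},\Omega J_A\xi_A\rangle$. By (4) and (10),
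$$
2\,\mathbb E\,\nu(\mathcal R,2\tau)\ge\mathbb E\,\nu(\mathcal R-\mathcal R^\pi,4\tau)\ge ckN .
$$

Next replace every $P_l$ by its complex conjugate, which preserves their law. Entrywise conjugation is an orthogonal map of $\mathfrak h$ that anticommutes with $\Omega$. So $Q_{\mathsf B}$ and $Q_{\mathsf T}$ change sign, while $LJ_{\mathsf T}$ is unchanged. Hence $\mathcal R$ and $-\mathcal R$ have the same law, and $\mathbb E\,\nu_-(\mathcal R,2\tau)\ge ckN/4$. This count never exceeds $2kN$. Therefore, for an absolute $c_2>0$, the set
$$
\mathcal G=\{\nu_-(\mathcal R,2\tau)\ge c_2kN\}
$$
has probability at least $c_2$.

**Amplification.** By (C), with overwhelming probability there is a primed configuration in $\mathcal G$ at distance $\prec\sqrt N$. Write $Z=LJ_{\mathsf T}$. Then
$$
\mathcal R-\mathcal R'=(Q_{\mathsf T}-Q_{\mathsf T}')+(Z-Z')^\top Q_{\mathsf B}Z+Z'^\top(Q_{\mathsf B}-Q_{\mathsf B}')Z+Z'^\top Q_{\mathsf B}'(Z-Z').
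$$
By Lemma 7 and Hölder's inequality, all ten factors on the right have nuclear norm $\prec N^2$. The four differences among them have nuclear norm $\prec N^{2-1/20}$. Here we use $\|H\|\le N^{9/10}$.

Remove the largest $\lfloor c_2kN/20\rfloor$ singular values from each factor. What remains has operator norm $\prec1$, or $\prec N^{-1/20}$ for a difference. So $\mathcal R-\mathcal R'$ is the sum of a map of rank at most $c_2kN/2$ and a map of norm $\prec N^{-1/20}$. The latter norm is below $\tau$. Restricting to the kernel of the first map gives $\nu_-(\mathcal R,\tau)\ge c_2kN/2\ge3s$. Finally, $\tau\ge1/N$. ∎

#### Step 4 - Proof of Lemma 4

**The event $\mathcal S$.** For unit vectors $x,y$ and Haar $V$, we have $\mathbb P(|y^*Vx|>1/4)=(15/16)^{N-1}$. The unit sphere of $\mathbb C^{2b}$ has a $1/4$-net of size at most $9^{4b}$. The norm of a matrix is at most twice the largest modulus of its form on pairs of net points. Therefore, for small $c_0$,
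$$
\mathbb P(\mathcal S^c)\le M\binom N{2b}^2\,9^{8b}\,(15/16)^{N-1}\le e^{-cN}.
$$

**Conditioning.** The change of basis in Step 3 preserves $\mathcal S$. So assume that $H$ is diagonal, with $h:=|h_1|\ge|h_2|\ge\cdots$. Put
$$
\rho=\lceil N^{1/4}\rceil,\qquad E=\operatorname{span}(e_1,\dots,e_\rho),\qquad d=N-\rho .
$$
Then $N^{9/10}<h\le N$, and $|h_a|\le N^{3/4}$ for $a>\rho$.

Renumber the tail layers $1,\dots,2k$ and group them into pairs $\{2t-1,2t\}$. Condition on the body and on the first $\rho$ columns of every tail matrix $P_l$. This fixes $q$. Conditionally,
$$
v_{li}:=P_l^*e_i=y_{li}+U_lu_{li},
$$
where $y_{li}\in E$ and $u_{li}\in E^\perp$ are fixed. The $U_l$ are independent Haar unitaries of $E^\perp$, extended by the identity on $E$.

Call $(l,i)$ *light* if $\|y_{li}\|^2\le\rho/b$. Since $\sum_i\|y_{li}\|^2=\rho$, fewer than $b$ indices in each layer are not light.

**Bounded coefficients.** We claim that on $\mathcal S$ there are complex numbers $\gamma_{li}$, supported on light indices, such that
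$$
|\gamma_{li}|\le5/\sqrt b,\qquad \sum_{l\in\{2t-1,2t\}}\sum_i\gamma_{li}y_{li}=e_1\quad\text{for every }t. \tag{11}
$$
Take a unit vector $v\in E$, and put $x=P_{2t-1}v$ and $x'=P_{2t}v$. Let $I$ contain the non-light coordinates of $x$ and its $b$ largest light coordinates. Define $I'$ likewise for $x'$.

If both $\|x_{I^c}\|$ and $\|x'_{I'^c}\|$ were below $1/5$, then $\mathcal S$ would give $\|x'\|\le\frac12+\frac15+\frac15<1$. So one of them is at least $1/5$. For that vector, say $x$,
$$
\tfrac1{25}\le\|x_{I^c}\|_\infty\sum_{i\text{ light}}|x_i|\le\frac1b\Big(\sum_{i\text{ light}}|x_i|\Big)^2 .
$$
Thus $\sum|y_{li}^*v|\ge\sqrt b/5$, where the sum is over the light indices of the pair. The compact convex set of sums $\sum\gamma_{li}y_{li}$ with the allowed coefficients therefore has support function at least $1$ on unit vectors. It contains the unit ball of $E$, which proves the claim.

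The existence of (11) depends only on the data we conditioned on. It now suffices to bound the conditional failure probability whenever (11) holds. We do not condition on $\mathcal S$ itself.

**Variations with a prescribed mean.** For $z\in E^\perp$, define real-linear maps
$$
\Theta_l(z)_i=\frac{2d}{\|u_{li}\|^2}\operatorname{Re}\big(\bar\gamma_{li}(U_lu_{li})^*z\big),\qquad X_l(z)=\sum_i\Theta_l(z)_i\,v_{li}v_{li}^*,
$$
with $\Theta_l(z)_i=0$ at non-light indices. At light indices $\|u_{li}\|^2\ge1/2$, and $\sum_i|(U_lu_{li})^*z|^2=\|z\|^2$. Hence $\|\Theta_l\|\le C\sqrt N$.

We have $\mathbb E(U_lu)(U_lu)^*=\|u\|^2I_{E^\perp}/d$, and the law of $U_l$ on $E^\perp$ is invariant under multiplication by a phase. So the diagonal blocks of $X_l(z)$, relative to $E\oplus E^\perp$, have mean zero. Its lower-left block has mean $z(\sum_i\gamma_{li}y_{li})^*$. By (11),
$$
X_{2t-1}+X_{2t}=\Lambda+\mathcal N_t,\qquad \Lambda(z)=ze_1^*+e_1z^*,
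$$
where the maps $\mathcal N_t$ are independent and centered.

For $\mathbf z=(z_1,\dots,z_k)$, define $\xi(\mathbf z)\in\mathfrak t^{2k}$ by using the traceless part of $\operatorname{diag}\Theta_l(z_t)$ in each layer $l$ of pair $t$. Then $\|\xi(\mathbf z)\|^2\le CN\|\mathbf z\|^2$. We extend operators on $\mathfrak h$ by zero on multiples of the identity, so taking traceless parts does not affect the forms below.

Put $\mathcal A=\mathsf S_k\otimes\Omega$, $\mathbf x=(\Lambda z_t)_t$, $\mathbf e=(\mathcal N_tz_t)_t$ and $Y=\sum_t(\mathbf x_t+\mathbf e_t)$. Then
$$
\mathcal R(\xi(\mathbf z))=\tfrac12\langle\mathbf x+\mathbf e,\mathcal A(\mathbf x+\mathbf e)\rangle+\sum_t\langle X_{2t}(z_t),\Omega X_{2t-1}(z_t)\rangle+\langle Y,qY\rangle. \tag{12}
$$

**The negative main term.** Let $j=\lceil4N^{7/8}\rceil$, so that $j\le k/4$. By (7), there are $j$ frequencies $f$ whose cotangents have modulus at least $ck/j$ and sign opposite to $h_1$. Let $\mathcal Z$ be the space of sequences $z_t=\sum_f\phi_f(t)a_f$ over these frequencies, with $a_f\in E^\perp$. Its real dimension is $2dj\ge7s$. The evaluation maps $\mathcal E_t:\mathbf z\mapsto z_t$ on $\mathcal Z$ satisfy
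$$
\mathcal E_t\mathcal E_t^\top=(j/k)I. \tag{13}
$$

We have $\Omega\Lambda(z)=\Lambda(i(h_1-H)z)$. For $a>\rho$, the number $h_1-h_a$ has the sign of $h_1$ and modulus at least $h/2$. So for $\mathbf z\in\mathcal Z$, the vector $\mathbf x$ lies in the spectral subspace of $\mathcal A$ with eigenvalues at most $-chk/j$. By Cauchy–Schwarz, the first term of (12) is at most
$$
-\tfrac14\langle\mathbf x,|\mathcal A|\mathbf x\rangle+\tfrac32\langle\mathbf e,|\mathcal A|\mathbf e\rangle .
$$

Let $\mathfrak h'$ be the traceless Hermitian matrices supported on $E^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathfrak h'$. Let $q_1$ be $|q|$ with its largest $s$ eigenvalues replaced by zero, and put $q_2=\Pi q_1\Pi$. Lemma 7 gives $\operatorname{tr}q_2\prec N^2$ and $\|q_2\|\prec N^{1/8}$.

Let $\mathcal Z'\subset\mathcal Z$ be the subspace on which the traceless part of $Y$ lies in $\mathfrak h'$ and is orthogonal to the $s$ removed eigenvectors. Its codimension is at most $2\rho N+s\le2s$. On $\mathcal Z'$ we have $\langle Y,qY\rangle\le\langle Y,q_2Y\rangle$. Also $q_2\Lambda=0$. Set
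$$
\Gamma=|\mathsf S_k|\otimes|\Omega|+\mathbf1\mathbf1^\top\otimes q_2 .
$$
Then (12) gives, on $\mathcal Z'$,
$$
\mathcal R(\xi(\mathbf z))\le-c_3\frac{hk}j\|\mathbf z\|^2+\mathrm{Err}(\mathbf z), \tag{14}
$$
where $c_3>0$ is absolute and
$$
\mathrm{Err}(\mathbf z)=2\langle\mathbf e,\Gamma\mathbf e\rangle+\sum_t\sum_{l\in\{2t-1,2t\}}\langle X_l(z_t),|\Omega|X_l(z_t)\rangle .
$$
This form is positive semidefinite on all of $\mathcal Z$. We show that its trace on $\mathcal Z$ is $\prec jN^2$ with overwhelming probability.

**The expected error.** By (6), $\operatorname{tr}(X_l^\top|\Omega|X_l)\le2N\|\Theta_l\|^2\le CN^2$. By (13), the double sum in $\mathrm{Err}$ therefore has trace at most $CjN^2$, deterministically.

The form $\langle\mathbf e,\Gamma\mathbf e\rangle$ has trace $g^2$, where
$$
g=\Big\|\Gamma^{1/2}\Big(\bigoplus_t\mathcal N_t\Big)\Big|_{\mathcal Z}\Big\|_F .
$$
Write $X_l(z)=U_lX_l^0(U_l^*z)U_l^*$, where $X_l^0$ corresponds to $U_l=I$. In a trace over $z$, the inner rotation can be dropped. Conjugation by $U_l$ commutes with $\Pi$ and acts irreducibly on $\mathfrak h'$. Hence
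$$
\mathbb E\operatorname{tr}(X_l^\top q_2X_l)\le\frac{\operatorname{tr}q_2}{d^2-1}\|X_l^0\|_F^2\prec N^2 .
$$
Since the $\mathcal N_t$ are independent and centered, only the diagonal blocks $\Gamma_{tt}=|\mathsf S_k|_{tt}|\Omega|+q_2$ contribute to $\mathbb Eg^2$. Bounding variances by second moments and using (7) and (13),
$$
\mathbb Eg^2\le\frac jk\sum_t\sum_{l\in\{2t-1,2t\}}\mathbb E\operatorname{tr}(X_l^\top\Gamma_{tt}X_l)\prec jN^2 .
$$

**Concentration of the error.** Change each $U_l$ to $U_l'$, and put $\delta_l=\|U_l-U_l'\|_F$. The map $X_l$ is $\Theta_l^0U_l^*$ followed by the isometry $e_i\mapsto v_{li}v_{li}^*$. So $\|X_l-X_l'\|_F\le C\sqrt N\,\delta_l$.

For $a\le\rho$, column $a$ of $X_l(z)$ is $U_l\Psi_a(U_l^*z)$, where $\Psi_a(z)=X_l^0(z)e_a$. Only light indices occur, so $\|\Psi_a\|^2\le(\rho/b)\|\Theta_l\|^2\le C\rho$. The map from $z$ to this column therefore changes by at most $C\sqrt\rho\,\delta_l$ in Frobenius norm.

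Apply (6), treating the first $\rho$ columns separately from the others. This gives
$$
\operatorname{tr}\big((X_l-X_l')^\top\Gamma_{tt}(X_l-X_l')\big)\prec\big(h\rho^2+N^{3/4}\cdot N+N^{1/8}\cdot N\big)\delta_l^2\prec N^{7/4}\delta_l^2 .
$$
Restriction to $\mathcal Z$ cannot increase a Frobenius norm, and $\bigoplus_t(\mathcal N_t-\mathcal N_t')$ is block diagonal. Hence $|g-g'|^2\prec N^{7/4}\sum_l\delta_l^2$. By (5) on $\mathrm U(d)^{2k}$, with overwhelming probability
$$
g^2\prec jN^2+N^{11/4}\prec jN^2 .
$$

**Counting.** We have $jN/(hk)\prec N^{-1/40}$. By the trace bound, the number of eigenvalues of $\mathrm{Err}$ above $c_3hk/(2j)$ is $\prec jN\cdot N^{-1/40}$, which is below $s$. So (14) gives
$$
\mathcal R(\xi(\mathbf z))\le-\frac{c_3hk}{2j}\|\mathbf z\|^2
$$
on a subspace of dimension at least $7s-2s-s$. The map $\mathbf z\mapsto\xi(\mathbf z)$ is necessarily injective there. Since $\|\xi(\mathbf z)\|^2\le CN\|\mathbf z\|^2$ and $hk/(jN)\to\infty$, we have $\mathcal R(\xi)\le-\|\xi\|^2$ on its image. ∎

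#### Step 5 - Proofs of Lemma 5 and Theorem 1

*Proof of Lemma 5.* We have $\|P_l(\theta)-P_l(\theta')\|\le M\|\theta-\theta'\|_\infty$, and $\mathcal R$ is linear in $H$. By Lemma 7, both $J_{\mathsf B}$ and $\mathcal R$ are $N^C$-Lipschitz functions of $(\theta,H)$ on
$$
[0,2\pi]^{MN}\times\{H\in\mathfrak h:\|H\|_1=N\},
$$
for every choice of mixers. This set has a deterministic $N^{-C-2}$-net of size $\exp(O(N^2\log N))$.

Apply Lemmas 2–4 at every net point, and take a union bound. By Weyl's inequalities and periodicity in $\theta$, with probability at least $1-e^{-cN}$ every $(\theta,H)$ with $\|H\|_1=N$ satisfies
$$
\nu(J_{\mathsf B},\sigma)\ge n-s,\qquad \nu_-\big(\mathcal R,1/(2N)\big)\ge3s .
$$
The first inequality gives the rank claim.

Take a $3s$-dimensional space on which $\mathcal R(\xi_{\mathsf T})\le-\|\xi_{\mathsf T}\|^2/(2N)$. Require that $Y=J_{\mathsf T}\xi_{\mathsf T}$ lie in the spectral subspace of $J_{\mathsf B}J_{\mathsf B}^\top$ above $\sigma^2$. This imposes at most $s$ linear conditions.

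Set $\xi=(-LY,\xi_{\mathsf T})$. Then $J_{\mathsf B}LY=Y$, so $J\xi=0$. The interaction between tail and body is $\langle Y,\Omega(-Y)\rangle=0$, so $Q(\xi)=\mathcal R(\xi_{\mathsf T})$. Moreover,
$$
\|\xi\|^2\le(1+2k\sigma^{-2})\|\xi_{\mathsf T}\|^2\le\tfrac12N^2\|\xi_{\mathsf T}\|^2 .
$$
Thus $Q(\xi)\le-N^{-3}\|\xi\|^2=-N^{-4}\|H\|_1\|\xi\|^2$ on a subspace of $\ker J$ of dimension at least $2s$. Homogeneity in $H$ and $\|H\|_1\ge\|H\|_F$ finish the proof. ∎

*Proof of Theorem 1.* Work on the event of Lemma 5, and fix $\theta$. For the map $f$ in (3), the image of $df(0)$ contains the identity matrix and $\operatorname{im}J$. Its codimension is therefore at most $s$, and every vector orthogonal to it is traceless. Lemmas 1 and 5 show that $F$ is open at $\theta$. The image of $F$ is thus open. It is also compact, and $\mathrm U(N)$ is connected, so $F$ is onto. This proves (a).

For (b), write $\operatorname{grad}\ell(F(\theta))=H+aI$ with $H\in\mathfrak h$. Varying the global phase of one mask shows that $\|aI\|_F\le\|\nabla\mathcal L(\theta)\|$. For $\xi\in\ker J$, the chain rule and (3) give $\nabla^2\mathcal L(\theta)(\xi,\xi)=Q(\xi)$, because commutators are traceless. Lemma 5 then gives $\lambda_{\min}(\nabla^2\mathcal L(\theta))\le-N^{-4}\|H\|_F$. The triangle inequality proves (2). ∎

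## B Proof of Optimality

*Proof of Theorem 2.* By (3), the differential of $F$ has rank at most $M(N-1)+1$. This is below $N^2$ when $M\le N$, so Sard's theorem gives the first claim.

For the second, let $\delta=N^{-2/\alpha}$. Since $\|F(\theta)-F(\theta')\|\le M\|\theta-\theta'\|_\infty$, the $\delta$-neighborhood of the image is covered by $(8M/\delta)^{MN}$ balls of radius $2\delta$. In operator norm, covering $\mathrm U(N)$ at radius $t\le1$ requires at least $(c/t)^{N^2}$ balls [21]. By packing and invariance, a ball of radius $2\delta$ therefore has Haar measure at most $(C\delta)^{N^2}$. The total measure is at most $(CN)^{N^2}\delta^{\alpha N^2}=(C/N)^{N^2}$. ∎

## C Proof of the Training Guarantees

*Proof of Corollary 1.* The equivalence in (a) holds because $F$ is continuous and open. Let $e^{i\alpha_a}$ be the eigenvalues of $W^*U$, with $|\alpha_a|\le\pi$. Then
$$
\ell(U):=\|U-W\|_F^2=\sum_a(2-2\cos\alpha_a).
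$$
Shrinking the angles decreases $\ell$ unless $U=W$. So $W$ is the only local minimum of $\ell$.

For (b), suppose first that $\mathcal L(\theta)\le1$. At $U=F(\theta)$ every $\cos\alpha_a$ is positive, so
$$
\|\operatorname{grad}\ell(U)\|_F^2=\sum_a4\sin^2\alpha_a\ge\mathcal L(\theta).
$$
The second and third derivatives of $\mathcal L$ are bounded everywhere by some $\beta=\operatorname{poly}(M)$. By (2), one of two cases holds.

- We have $\|\nabla\mathcal L\|\ge\sqrt{\mathcal L}/2$. A gradient step with step size $1/\beta$ decreases $\mathcal L$ by at least $\mathcal L/(8\beta)$.
- The Hessian has an eigenvalue $-\lambda\le-\sqrt{\mathcal L}/(2N^4)$. Move a distance $\lambda/\beta$ along its eigenvector, with the sign that makes the linear term nonpositive. This decreases $\mathcal L$ by at least $\lambda^3/(3\beta^2)$.

In both cases $\mathcal L$ decreases by at least $\mathcal L^{3/2}/\operatorname{poly}(M)$. So $\mathcal L^{-1/2}$ increases by at least $1/\operatorname{poly}(M)$ per step, and $\operatorname{poly}(M)/\delta$ steps reach $\mathcal L\le\delta^2$.

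For an arbitrary initialization, join $F(\theta)$ to $W$ by a geodesic of length at most $\pi\sqrt N$. Place $O(\sqrt N)$ targets along it, at most $1/2$ apart. Fit each intermediate target to distance $1/2$, and the last to distance $\delta$. Every stage starts with loss at most $1$, so the preceding argument applies. ∎
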